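# Towards Low-Latency Query Auto-Completion: The Worst-Case Price of Two Messages Is 11/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An engine that completes queries from contextual signals holds a set of candidates that its user does not know. We study how many bits the two must exchange to identify the intended query, in Orlitsky's model of deterministic, zero-error, worst-case communication. Let $C_m$ be the optimal cost with $m$ messages, and let $C_\infty$ be the optimal cost with unlimited interaction. Orlitsky proved in 1990 that $C_2\le 4C_\infty+3$, and in 1991 that $C_2/C_\infty$ can approach 2. We determine the optimal constant. Every source satisfies $C_2\le\frac{11}{3}C_\infty+O(\log C_\infty)$. Conversely, there are sources with arbitrarily large $C_\infty$ for which even $C_3\ge\frac{11}{3}C_\infty-O(\log C_\infty)$. Our protocol is nonconstructive. The hard sources have queries whose length is exponential in $C_\infty$, which is unavoidable for any limiting ratio above 3.

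**CCS Concepts**

•**Theory of computation** → **Communication complexity;** •**Information systems** → Query suggestion

**Keywords**

Query Auto-Completion; Interactive Communication; Perfect Hashing

## 1. INTRODUCTION

Query auto-completion (QAC) is a dialogue. The user supplies a little information, the engine responds, and the exchange continues until the query is identified. Zhang *et al.* [15] showed that a mobile engine predicts queries better when it consults installed and recently opened apps. Their AppAware model makes the plausible queries depend on the context, in a way that the engine has learned and the user has not.

On a mobile network, each turn of this dialogue can cost a round trip. Suppose that the engine may send only one prompt and the user only one reply. How many more bits must they exchange?

We study an idealized form of this question. The context determines a set of candidates containing the intended query, and both parties may use arbitrary encodings. This is the worst-case interactive communication model of Orlitsky [11]. He showed that one message can cost exponentially more than unlimited interaction, whereas two messages cost at most about four times as much. The best published lower bound on the latter ratio that we know of is 2 [12].

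**The Challenge.** Suppose that some interactive protocol uses $n$ bits. There may then be about $2^n$ candidates, and the user's strategy may take about $2^n$ bits to describe. The factor 4 pays for both difficulties at once. Yet a long exchange of engine bits leaves room for few user bits, so only a few candidates need long descriptions to be told apart. The obstacle is that the user does not know whether her query is one of them.

**Our Approach.** We hash the user's strategy in layers of increasing depth and stop at depth $2n/3$. Only about $2^{2n/3}$ pairs of candidates still collide, and a second hash separates them. For the converse, we construct candidates that take many prescribed hash values simultaneously. This reveals a dilemma for any hash family. If collisions under different hash functions are weakly correlated, pairs of candidates defeat the family. If they are strongly correlated, groups of candidates do.

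Our contributions are as follows:

- We prove $C_2\le\frac{11}{3}C_\infty+O(\log C_\infty)$ for every finite source (§3). This improves Orlitsky's factor 4.
- We construct sources on which six messages need at most $n+O(\log n)$ bits, while two or three messages need $\frac{11}{3}n-O(\log n)$ bits (§4). Hence the asymptotic worst-case ratio is exactly $11/3$ for both two and three messages.

## 2. QUERY, CONTEXT AND INTERACTION

**Terminology.** Logarithms are binary, and $O^*(\cdot)$ hides a fixed polynomial factor in $n$. The parameter $n$ is assumed sufficiently large.

*Source*: A finite query set $\mathcal X$ and a family of *candidate sets* $E\subseteq\mathcal X$. The engine knows $E$, and the user knows a query $x\in E$.

*Protocol*: The parties alternately send binary messages, each determined by the sender's input and the earlier messages. The receiver must be able to recognize where a message ends. The engine must output $x$ for every legal pair $(x,E)$.

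*Cost*: The largest total number of bits sent on a legal pair. The least cost with at most $m$ messages is $C_m$, and $C_\infty=\min_m C_m$.

**Example 1 (Two Candidates).** Let the queries be all $\ell$-bit strings, and let every pair be a candidate set. A single message needs $\ell$ bits. With two messages, the engine names a position where its candidates differ, and the user returns that bit. The cost is $\lceil\log\ell\rceil+1$ [11].

**Example 2 (Perfect Hashing).** Suppose that queries have $\ell$ bits and candidate sets have at most $A$ members. A random function into $A^2$ values is injective on a given candidate set with probability at least $1/2$. By a union bound, some family of $A\ell+1$ functions contains an injective one for every candidate set. The engine names this function and the user evaluates it, at cost
$$3\log A+\log\ell+O(1).$$
Taking $A$ and $\ell$ near $2^{C_\infty}$ explains the factor 4. Since $\log A\le C_\infty+1$ for the largest candidate set, a limiting ratio above 3 requires exponentially long queries.

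## 3. TWO-MESSAGE APPROACH

### 3.1 Design Overview

Our protocol has two hashing stages. The first leaves few colliding pairs, and the second separates them. The engine knows all candidates, so it can choose both stages in advance and announce them in one message. Throughout this section, $n\ge C_\infty$ is a multiple of 6.

### 3.2 Names of Queries

The *level-$j$ name* of a query records the user's behavior in an optimal protocol while she has received at most $j$ bits.

LEMMA 3.1. *There are maps $f_0,\dots,f_n$ on $\mathcal X$ with the following properties. The name $f_j(x)$ has $O(n2^j)$ bits and determines $f_i(x)$ for $i<j$. Every candidate set has fewer than $2^{n+1}$ members, and fewer than $2^{n-j}$ of them share their level-$j$ name with another member.*

Appendix A.1 contains the proof.

### 3.3 Layered Hashing

The first stage extracts two bits from each name up to level $2n/3$. It also computes a short fingerprint, which is never transmitted.

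LEMMA 3.2. *There are $u=O^*(1)$, $P=O^*(2^{2n/3})$, and maps*
$$H_\sigma:\mathcal X\to\{0,1\}^{4n/3+2},\qquad \phi_\sigma:\mathcal X\to\{0,1\}^{u}\qquad(\sigma\in\{0,1\}^n)$$
*such that every candidate set $E$ has a seed $\sigma$ for which $\phi_\sigma$ is injective on $E$ and at most $P$ pairs in $E$ collide under $H_\sigma$.*

Appendix A.2 contains the proof.

### 3.4 Protocol and Cost

Consider a list of $P$ pairs of distinct $u$-bit strings. A random function into $2P$ values separates every pair in the list with probability at least $1/2$. There are at most $2^{2uP}$ lists. We can therefore fix a family $\mathcal F$ of $2uP+1$ functions that contains a separating function for each list.

The protocol is as follows.

I. The engine chooses $\sigma$ by Lemma 3.2.

II. It chooses $g\in\mathcal F$ that separates the fingerprints of every pair in $E$ colliding under $H_\sigma$.

III. It sends $\sigma$ and the index of $g$.

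IV. The user replies with $H_\sigma(x)$ and $g(\phi_\sigma(x))$.

Distinct candidates give distinct replies. The engine sends $n+2n/3+O(\log n)$ bits, and the user sends $4n/3+2n/3+O(\log n)$ bits. This proves the upper bound.

THEOREM 3.3. *Every source satisfies*
$$C_2\le\tfrac{11}{3}C_\infty+O(\log(C_\infty+2)).$$

## 4. OPTIMALITY

### 4.1 Source Description

A *shape* is a pair of integers $k,g\ge0$ with $k+g\le n$. For each shape, fix a family $\mathcal G_{k,g}$ of $48\cdot2^k$ functions from $2^k$-bit strings into $2^{g+3}$ values such that
$$\mathbb E_{\gamma\in\mathcal G_{k,g}}|\gamma(A)|\ge\tfrac34|A|\quad\text{whenever }|A|\le2^g.\tag{4.1}$$
Random functions have this standard expansion property with positive probability. Indeed, for a set of size $j$, the total number of repeated values is dominated by $\mathrm{Bin}(48\cdot2^kj,1/8)$. It exceeds twice the mean with probability at most $e^{-2\cdot2^kj}$. Summing over the at most $2^{2^kj}$ sets and over $j\ge1$ gives less than 1.

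A *record* consists of:

- a label $\theta\in\{1,\dots,n^5\}$;
- a tag $\tau_{k,g}\in\{0,1\}^{n-k-g}$ for each shape;
- a payload in $\{0,1\}^{2^n}$.

A query is a sequence of $40n$ records. Consider the following six-message dialogue.

I. The engine names one record position, and the user sends that record's label.

II. The engine names a shape $(k,g)$, and the user sends the record's tag $\tau_{k,g}$.

III. The engine names $\gamma\in\mathcal G_{k,g}$, and the user sends its value on the first $2^k$ bits of the record's payload.

The candidate sets are all nonempty sets whose members produce distinct transcripts under some engine strategy. By construction, $C_6\le n+O(\log n)$.

### 4.2 Robust Hash Families

Put $N=2^{n-4}$. Let $\Omega$ contain at least half of all payloads. Consider functions $h_\sigma:\Omega\to\{1,\dots,V\}$, indexed by a nonempty set $\Sigma$ of $S$ seeds. A set $E$ *kills* $\sigma$ if $h_\sigma$ is not injective on $E$.

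We call the family *robust* if, for every integer $\ell\ge1$ and every $E\subseteq\Omega$ whose members have distinct $\ell$-bit prefixes,
$$\#\{\sigma:E\text{ kills }\sigma\}\le S\,\frac{\ell|E|}{N}.\tag{4.2}$$
For $\ell>2^n$ the inequality is trivial.

LEMMA 4.1. *If the source of §4.1 has $C_3\le K\le4n$, then some robust family has $SV\le2^{K+1}$.*

LEMMA 4.2. *Every robust family has $SV\ge N^{11/3}/n^{17}$.*

These are proved in Appendices A.3 and A.4. Together they give $C_3\ge\frac{11}3n-O(\log n)$. Theorem 3.3 then forces $C_\infty\ge n-O(\log n)$, and we obtain the converse.

THEOREM 4.3. *The source of §4.1 satisfies $C_\infty=n\pm O(\log n)$ and*
$$C_2\ge C_3\ge\tfrac{11}{3}n-O(\log n).$$
*Consequently, for $m=2$ and $m=3$, the supremum of $C_m/C_\infty$ over sources with $C_\infty\ge n$ tends to $11/3$.*

## 5. RELATED WORK

Orlitsky introduced the model and proved $C_2\le4C_\infty+3$ [11]. Lemma 3.1 refines his idea of describing a query by the user's strategy. He also showed that two messages can cost nearly twice as much as three [12]. Zhang and Xia [16] showed that three messages are not asymptotically optimal either; see also Ahlswede *et al.* [1]. Naor *et al.* [10] proved that four messages achieve a ratio of $3+o(1)$. These are the closest earlier results.

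Our tools have several origins. Two-stage hashing goes back to Fredman *et al.* [3], and (4.1) is a lossless expansion property [2]. Appendix A.2 uses the deletion method of Rödl and Ruciński [14, 5]. Appendix A.4 combines conditioning to reduce correlations [9, 13], Marton's sequential coupling [8], and rejection sampling from a shared pool [4, 7]. For Poisson processes we use the standard thinning theorem and Mecke's formula [6].

## 6. CONCLUSION AND DISCUSSION

Replacing an interactive completion dialogue by one prompt and one reply increases its worst-case cost by an asymptotic factor of at most $11/3$. This constant is optimal, even if the user may send an additional opening message.

The result concerns information rather than computation or human typing. We do not give efficiently computable hash functions, and we do not determine the corresponding constant for four messages.

## APPENDIX

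## A. THEORETICAL ANALYSIS

### A.1 Proof of Lemma 3.1

PROOF. Fix a protocol of cost at most $n$. For a string $\beta$ of engine bits, let $a_x(\beta)$ be everything that a user with query $x$ has sent once she has received $\beta$ and must wait or stop. Put $a_x(\beta)=\bot$ if $\beta$ never occurs with $x$. This is well defined because she recognizes message boundaries herself. Define
$$f_j(x)=(a_x(\beta))_{|\beta|\le j}.$$
This name has $O(n2^j)$ bits and determines the earlier names.

Fix $E$. The engine's output is determined by the concatenation of the user's bits, so these concatenations are distinct on $E$. In particular, $|E|<2^{n+1}$.

Suppose that the run on $x$ contains at most $j$ engine bits. Any $x'\in E$ with $f_j(x')=f_j(x)$ produces the same run, so $x'=x$. Hence a query that shares its name sends at most $n-j-1$ bits. There are fewer than $2^{n-j}$ such strings. □

### A.2 Proof of Lemma 3.2

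PROOF. Put $J=2n/3$ and $\lambda=(1+1/n)/4$. For each seed and level, choose independent random functions $g_{\sigma,j}$ and $g'_{\sigma,j}$ from level-$j$ names into $\{0,1\}^2$ and $\{0,1\}^u$, respectively. Define
$$H_\sigma(x)=(g_{\sigma,j}(f_j(x)))_{0\le j\le J},\qquad\phi_\sigma(x)=(g'_{\sigma,j}(f_j(x)))_{0\le j\le n}.$$

The *level-$j$ buckets* of a set are its classes under components $0,\dots,j$ of $H_\sigma$. Its *energy* at that level is the sum of the squared bucket sizes. Energy does not increase with the level, and its square root is subadditive under unions.

The *type* of $x\in E$ is the least $i$ for which $f_i(x)$ is unique in $E$. By Lemma 3.1, at most $2^{n-i+1}$ members have type at least $i$. Let $E^i$ denote the members of type $i$.

**Step 1: A union bound.** Consider a collection of at most $2^L$ objects. For each object and seed, consider a bad event that depends only on that seed's functions and has probability at most $2^{-k}$, where
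$$k=\lceil n^3(2+L/2^n)\rceil.\tag{A.1}$$
The probability that some object has at least $2^n/n^3$ bad seeds is at most
$$2^L\,2^{2^n}\,2^{-k2^n/n^3}\le2^{-2^n}.$$
We use $O(n^2)$ collections below, and each $E$ supplies one object to each. Therefore the functions can be fixed so that every $E$ has a seed avoiding all its bad events.

**Step 2: Fingerprints.** At level $j$, the object is the set of level-$j$ names of members of type at least $j$. Here $L=O^*(2^n)$, so $k=O^*(1)$. The bad event is that $g'_{\sigma,j}$ is not injective on this object. Its probability is at most $2^{2n+2-u}\le2^{-k}$ for a suitable $u=O^*(1)$.

If the names of two candidates first differ at level $j$, both have type at least $j$. Avoiding these bad events therefore makes $\phi_\sigma$ injective on $E$.

**Step 3: Large buckets.** Fix a type $i\le J$, and put $j_i=\min\{J,\lfloor(n+i)/2\rfloor\}$. For $i\le j\le j_i$, define
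$$d_j=n^4\,2^{n-i+1}\lambda^{j-i},\qquad\text{so that}\quad n^4\le d_j=O^*(2^{n+i-2j}).$$

We construct sets $R^i_j$ whose level-$j$ buckets have size at most $d_j$. Start with $R^i_i=E^i$. At level $j>i$, each bucket of $R^i_{j-1}$ splits into four parts. Discard the whole bucket if some part exceeds $d_j$. Let $Z^i_j$ be the discarded set and $R^i_j$ the remainder.

The level-$j$ names are distinct on $E^i$. Given the earlier levels, buckets are thus discarded independently, each with probability at most $4e^{-d_{j-1}/(12n^2)}$ by Chernoff's bound. At least $t$ buckets are discarded with probability at most
$$\left(2^{n+3}e^{-d_{j-1}/(12n^2)}\right)^t\le2^{-td_{j-1}/(12n^2)}.$$
Consequently, $|Z^i_j|>12n^2k$ has probability at most $2^{-k}$.

This bad event depends on $E$ only through the object $f_j(E^i)$, for which $L=O^*(2^{n-i+j})$. By (A.1), we may assume that $|Z^i_j|=O^*(2^{j-i})$.

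Write $z=j-i$ and $d=n+i-2j$. The final energy of $Z^i_j$ is $O^*(2^{z+\min\{z,d\}})$, and
$$z+\min\{z,d\}\le\frac{4z+2d}{3}=\frac{2(n-i)}3\le\frac{2n}3.$$
For $n/3<i\le J$, we have $j_i=J$, and $R^i_J$ has energy $O^*(2^{n-i}2^{n+i-2J})=O^*(2^{2n/3})$. Members of type above $J$ number at most $2^{n/3}$, so they obey the same energy bound.

Let $\Lambda=\bigcup_{i\le n/3}R^i_{j_i}$. We have shown that $E\setminus\Lambda$ has energy, and hence size, $O^*(2^{2n/3})$. The final buckets of $\Lambda$ have size $O^*(1)$. Thus only $O^*(2^{2n/3})$ colliding pairs have a member outside $\Lambda$.

**Step 4: The remaining pairs.** The set $Y=\bigcup_{i\le n/3}R^i_{n/2}$ contains $\Lambda$. Its $i$th part has size at most $2^{n-i+1}$ and level-$n/2$ buckets of size $O^*(2^i)$. Hence $Y$ has at most $P_{n/2}=O^*(2^n)$ colliding pairs at that level.

For $n/2<j\le J$, put $P_j=\lambda P_{j-1}$. Delete a smallest set of members that leaves at most $P_j$ colliding pairs at level $j$, breaking ties by level-$j$ names.

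Suppose that more than $2t$ deletions are needed. Greedy selection then gives more than $P_j^t$ ordered $t$-tuples of disjoint colliding pairs. Disjoint pairs survive level $j$ independently with probability $1/4$, so the expected number of such tuples is at most $(P_{j-1}/4)^t$. By Markov's inequality, this event has probability at most
$$(1+1/n)^{-t}\le2^{-t/n}.$$

The event depends only on the object $(f_j(E^i))_{i\le n/3}$, for which $L=O^*(2^{n+j})$. Taking $t=nk$, we may assume that level $j$ deletes $O^*(2^j)$ members.

In total, $O^*(2^{2n/3})$ members are deleted and $P_J=O^*(2^{2n/3})$ pairs remain. Each deleted member lies in $O^*(1)$ finally colliding pairs within $\Lambda$. This proves the lemma. □

### A.3 Proof of Lemma 4.1

PROOF. A final engine message is useless. We may therefore assume that the speakers are user, engine, user, with a possibly empty first message.

**Removing the first message.** Some first message is sent on at least a $2^{-K-1}$ fraction of queries. Since $0.9^{40n}<2^{-4n-1}$, this class projects, at some record position, onto a set $\mathcal Y$ containing at least $9/10$ of all records. Identify each record in $\mathcal Y$ with one query of the class that projects onto it.

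An engine message $\sigma$ of length $b\le K$ defines a function $h_\sigma$ on $\mathcal Y$, namely the user's reply. Replace undefined replies, and replies longer than $K-b$, by the empty string. Then $h_\sigma$ has fewer than $2^{K-b+1}$ values. By correctness, no candidate set inside $\mathcal Y$ kills all engine messages.

Call a label and tag vector $(\theta,\tau)$ *dense* if at least half of the payloads complete it to a record in $\mathcal Y$. Call $\theta$ *good* if at least half of its tag vectors are dense. Two applications of Markov's inequality show that at least $3/5$ of the labels are good.

**A greedy procedure.** Let $\Gamma=O(n^2)$ be the number of shapes. Fix a good label $\theta$ and a nonempty set $\Sigma_0\subseteq\{0,1\}^b$. For each shape separately, repeat the following while possible:

> Choose an unused value of $\tau_{k,g}$, a function $\gamma\in\mathcal G_{k,g}$, and a subset of $\mathcal Y$ with this label and tag value. The subset must have distinct $\gamma$-values and kill more than $2^{k+g-n}|\Sigma_0|$ seeds of $\Sigma_0$ not yet killed in this run.

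Say that the procedure *succeeds* if some shape kills at least $|\Sigma_0|/(4\Gamma)$ seeds.

Suppose that it always succeeds. Apply it repeatedly to the surviving seeds, using a fresh good label each time and keeping only one successful shape. For each length $b$, all seeds are killed after $O(\Gamma n)$ labels. Thus $O(n^4)$ labels suffice in total. The union of the chosen sets is a candidate set: the label determines the shape, the tag determines $\gamma$, and $\gamma$ determines the member. This is a contradiction.

Fix $\theta$ and $\Sigma_0$ for which the procedure fails. Remove the seeds killed in any run, leaving a set $\Sigma$ of size $S\ge\frac34|\Sigma_0|$. Each shape used less than a $1/(4\Gamma)$ fraction of its tag values. Some dense $(\theta,\tau)$ therefore has all its tags unused. Let $\Omega$ be its payload set.

Because every run has stopped, a subset of $\Omega$ with distinct values under some $\gamma\in\mathcal G_{k,g}$ kills at most $2\cdot2^{k+g-n}S$ seeds of $\Sigma$.

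**Passing to arbitrary sets.** Let a nonempty $E\subseteq\Omega$ have distinct $\ell$-bit prefixes. Put $k=\lceil\log\ell\rceil$ and $g=\lceil\log|E|\rceil$. If $k+g>n$, then (4.2) is trivial.

Otherwise, choose one colliding pair for each killed seed, forming a multigraph on $E$. Order its vertices by decreasing degree. Draw $\gamma\in\mathcal G_{k,g}$, and delete each vertex whose $\gamma$-value appeared earlier.

By (4.1), at most $j/4$ of the first $j$ vertices are deleted in expectation, for every $j$. Summation by parts bounds the expected deleted degree by a quarter of the total degree. Hence some $\gamma$ retains at least half of the edges. The number of seeds killed by $E$ is therefore at most
$$4\cdot2^{k+g-n}S\le16\,\ell|E|S/2^n.$$
This is (4.2). Taking $V=2^{K-b+1}$ gives $SV\le2^{K+1}$. □

### A.4 Proof of Lemma 4.2

PROOF. Suppose, for a contradiction, that
$$SV<N^{11/3}/n^{17}.\tag{A.2}$$

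Seeds are uniform unless specified otherwise. For a distribution $\mu$ on $\Omega$, let $\mu_\sigma$ be the law of $h_\sigma(x)$. Write $\nu_\sigma$ when $x$ is uniform. Norms are Euclidean.

A *target* is a pair $t=(\sigma,v)$, and we put $\nu(t)=\nu_\sigma(v)/S$. A target is *common* if $\nu_\sigma(v)\ge1/(nV)$. A target drawn from $\nu$ is common with probability at least $1-1/n$.

The *head* of a payload is its first $10n$ bits. With probability $1-o(1)$, any $O(N)$ independent uniform payloads from $\Omega$ have distinct heads.

**Step 1: A birthday inequality.** Let $G\ge1$, and take $\lceil2G\rceil$ independent draws from $\mu$. The number of pairs with equal $h_\sigma$-values has mean $a\ge G^2\|\mu_\sigma\|^2$. Since $\sum_v\mu_\sigma(v)^3\le\|\mu_\sigma\|^3$, its second moment is at most $a+8a^{3/2}+a^2$. Therefore
$$\Pr[\text{some pair has equal values}]\ge\tfrac1{10}\min\{1,G^2\|\mu_\sigma\|^2\}.\tag{A.3}$$

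Suppose that $\mu(x)\le2^\Delta/|\Omega|$ for all $x$. For $G\le N$, the draws have distinct prefixes of length $\lceil\Delta\rceil+10n$, except with probability $O(1/N)$. Robustness gives
$$\mathbb E_\sigma\min\{1,G^2\|\mu_\sigma\|^2\}=O\!\left(\frac{G(\Delta+n)}N\right).\tag{A.4}$$
If $G>N$ or the prefix length exceeds $2^n$, this bound is trivial.

Taking $\mu$ uniform and $G=N/n^2$ yields $V\ge N^2/n^4$. Also, $\Omega$ contains more than $V$ heads, so two payloads with different heads kill a seed. With (4.2) and (A.2), these facts give
$$N/(20n)\le S\le N^{5/3}.\tag{A.5}$$

**Step 2: Steering towards prescribed targets.** A *random cell* $y$ specifies a nonempty subset of $\Omega$ with a common head. We require that a uniform member $x$ of $y$ be uniform on $\Omega$ overall. A *sample* of $y$ is $(\sigma,h_\sigma(x'))$, for a fresh seed and a fresh uniform member $x'$ of $y$.

The *profile* $\xi_r$ consists of the head and $r$ independent samples. Write $P(t\mid\xi)=P_\sigma(v\mid\xi)/S$ for the conditional law of another sample.

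Fix an integer $D$ with $n\le D\le N/n^6$. The entropy $\mathsf H_r$ of another sample given $\xi_r$ is nonincreasing in $r$ and at most $4n$. Among the values $r=2Di$ with $0\le i<n^4$, all but an $O(1/n)$ fraction therefore satisfy
$$\mathsf H_r-\mathsf H_{r+2D}\le n^{-2}.$$
Call these values *stable*. For a stable $r$, the profile $\xi=\xi_r$ has two properties.

*(a) Small atoms.* With $G=N/(Dn^6)$, a fresh sample satisfies $P_\sigma(v\mid\xi)\le G^{-2}$ with probability $1-O(1/n)$.

To see this, note that given its seeds, the profile has at most $2^{10n}V^r$ possible values. Except with probability $1/n$, the posterior law of $x$ thus has density at most $n2^{10n}V^r=2^{O(Dn^5)}$ relative to uniform. For any $\mu$, the atoms of $\mu_\sigma$ exceeding $G^{-2}$ have total mass at most $\min\{1,G^2\|\mu_\sigma\|^2\}$. Now apply (A.4).

*(b) Steering.* Given $\xi$ and a list $t_1,t_2,\dots$, construct a second list as follows. Draw $t'_j$ from $t_j$ using a maximal coupling of $P(\cdot\mid\xi)$ and $P(\cdot\mid\xi,t'_1,\dots,t'_{j-1})$. Finally, draw $y$ from its posterior given $\xi$ and the second list.

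If the input entries are independent draws from $P(\cdot\mid\xi)$, the output has exactly the law of a cell, its profile and further samples. For $j\le2D$,
$$I(t'_j;t'_1,\dots,t'_{j-1}\mid\xi)=\mathsf H_r-\mathsf H_{r+j-1}\le n^{-2}.$$
Pinsker's inequality then gives $\Pr[t'_j\ne t_j]\le1/n$.

**Step 3: Collisions must be correlated.** Put
$$M=\left\lceil\frac N{n^3}\right\rceil,\quad D_1=\left\lceil\frac S{100M}\right\rceil,\quad F=\frac N{D_1n^6},\quad W_0=\frac M{D_1}.$$
By (A.5), Step 2 applies with $D=D_1$, and $S/100\le MD_1\le S/99$.

Apply it to a uniform singleton cell. Let $p$ be the set of payloads consistent with its stable profile. The posterior is uniform on $p$, so $p$ is itself a random cell.

Draw $t\sim\nu$. Then draw a cell $p$ and a payload $z$ independently, each from its posterior given the sample $t$. Relative to independent $p$ and uniform $z$, this *planted* pair has density
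$$W(p,z)=\mathbb E_\sigma\frac{P_\sigma(h_\sigma(z)\mid p)}{\nu_\sigma(h_\sigma(z))}.$$
We claim that
$$\Pr_{\rm planted}[W(p,z)\le W_0]\le\tfrac14.\tag{A.6}$$

Suppose otherwise. Draw a Poisson pool $\mathcal Z$ of uniform payloads with mean size $M$, and independently draw $M$ profiles. For each $z\in\mathcal Z$, a profile with cell $p$ independently selects at most one seed. It selects $\sigma$ with probability
$$\mathbf 1[W(p,z)\le W_0]\,\frac{P_\sigma(h_\sigma(z)\mid p)}{S\,W_0\,\nu_\sigma(h_\sigma(z))}.$$
These probabilities sum to at most 1. Each profile makes more than $D_1/4$ selections in expectation.

Given a profile, its selected targets $(\sigma,h_\sigma(z))$ form a Poisson process of intensity at most $D_1P(\cdot\mid p)$. Add independent targets to reach this intensity, shuffle, and steer to obtain a payload $x$. The list length is Poisson with mean $D_1$, so only $o(D_1)$ entries change in expectation. Each unchanged selection gives $h_\sigma(x)=h_\sigma(z)$.

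We next count pairs of selections with the same seed. One profile contributes at most $D_1^2/(2S)$ such pairs in expectation. Given $\mathcal Z$, different profiles act independently. Since $\mathbb E_pP_\sigma(v\mid p)=\nu_\sigma(v)$, each selects a fixed seed at most $|\mathcal Z|/(SW_0)$ times in expectation. The expected total number of such pairs is therefore at most
$$\frac{MD_1^2}{2S}+\frac{M^2(M^2+M)}{2SW_0^2}\le\frac{2(MD_1)^2}{S}\le\frac{MD_1}{40}.$$

The unchanged selections thus involve at least $(1/4-1/40-o(1))MD_1\ge S/500$ distinct seeds in expectation. However, the heads of the pool members and profiles are independent, and hence distinct with probability $1-o(1)$. Robustness bounds the same expectation by $20nMS/N+o(S)=o(S)$. This proves (A.6).

**Step 4: Marks.** From now on, $y$ is the following random cell, with its kind recorded. With probability $1/2$ it is a copy of $p$, and otherwise it is a uniform singleton $\{z\}$. In the *planted experiment*, draw $t\sim\nu$ and then draw $y_1,y_2$ independently given the sample $t$. Their kinds are independent fair choices, because both kinds have sample law $\nu$.

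Suppose that $(y_1,y_2)=(p,\{z\})$ and $W(p,z)>W_0$. With $v=h_\sigma(z)$, define
$$\pi(\sigma)=\frac{P_\sigma(v\mid p)}{S\,\nu_\sigma(v)\,W(p,z)}$$
whenever $(\sigma,v)$ is common and $P_\sigma(v\mid p)\le F^{-2}$. In all other cases put $\pi(\sigma)=0$.

Without these restrictions, the displayed fraction is the posterior probability of the planted seed. Thus $\sum_\sigma\pi(\sigma)\le1$. Draw a *mark* that equals $\sigma$ with probability $\pi(\sigma)$, and equals $\bot$ otherwise.

Let $\kappa_t(\sigma)=\mathbb E[\pi(\sigma)\mid t]$. The posterior interpretation, (A.6) and Step 2(a) give
$$\mathbb E\kappa_t(\sigma)\le\frac1S,\qquad\mathbb E\kappa_t(\Sigma)\ge\frac14\left(\frac34-o(1)\right)\ge\frac16.\tag{A.7}$$

Put $c=SW_0/(nV)$. Whenever $\pi(\sigma)>0$, we have $c\,\pi(\sigma)\le P_\sigma(v\mid p)\le F^{-2}$. For independent uniform members $x_i\in y_i$, it follows that
$$c\,\pi(\sigma)\le\min\bigl\{F^{-2},\ \Pr[h_\sigma(x_1)=h_\sigma(x_2)\mid y_1,y_2]\bigr\}.\tag{A.8}$$
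The parameters have orders
$$F=\Theta\!\left(\frac{N^2}{n^9S}\right),\qquad c=\Theta\!\left(\frac{N^2}{n^7V}\right).$$

**Step 5: Choosing the group parameters.** For a common target $t$, the planted law $\mu^t$ of $x_1$ has density at most $nV$. By (A.8),
$$\min\{1,F^2\|\mu^t_\sigma\|^2\}\ge F^2c\,\kappa_t(\sigma).$$
Averaging and applying (A.4) and (A.7) gives $F^2c/S=O(Fn/N)$. Equivalently, $S^2V=\Omega(N^5/n^{17})$. By (A.2), $S=\Omega(N^{4/3})$.

Define
$$D=\left\lceil\frac{n^5S}{N^{4/3}}\right\rceil,\qquad G=\frac N{Dn^6},\qquad R=\frac{nV}{G^2}.$$
Then $n\le D\le N/n^6$. Substitution and (A.2) give
$$\frac{M^2cD}{R}=\Theta\!\left(\frac{N^{22/3}}{n^{31}SV^2}\right)\ge S,\qquad DRcF^2=\Theta(n^3S)\ge S.\tag{A.9}$$

We use profiles of the mixed cell $y$, with this value of $D$. In the planted experiment, let $\mathsf J_r$ be the entropy of the mark given $t$ and the two $r$-sample profiles. It is nonincreasing and $O(n)$. As in Step 2, we can choose a stable $r$ that also satisfies
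$$\mathsf J_r-\mathsf J_{r+2D}\le n^{-2}.\tag{A.10}$$

**Step 6: Steering towards shared targets.** Draw a Poisson pool $\mathcal T$ of targets with intensity $DR\,\nu$. Given the pool, generate a payload as follows.

First draw a profile $\xi$. It independently accepts each $t=(\sigma,v)\in\mathcal T$ with probability
$$\alpha_\xi(t)=\frac{P_\sigma(v\mid\xi)}{R\,\nu_\sigma(v)}\,\mathbf 1[t\text{ is common and }P_\sigma(v\mid\xi)\le G^{-2}]\le1.$$
Given only $\xi$, the accepted targets form a Poisson process of intensity at most $DP(\cdot\mid\xi)$. Add independent targets to reach this intensity. Shuffle, steer to a cell $y$, and output a uniform member of $y$. Let $\mu^{\mathcal T}$ be the output law given the pool.

For two independent runs on the same pool, define
$$\varphi(\sigma)=\frac RD\,\mathbb E\bigl[\mathbf 1[\text{exactly one pool point is accepted by both}]\,\pi(\sigma)\bigm|\mathcal T\bigr].$$
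By (A.8) and (A.9), $M^2\|\mu^{\mathcal T}_\sigma\|^2\ge S\varphi(\sigma)$.

Now perform $2M$ runs. Their heads come from independent profiles, so they are distinct with probability $1-o(1)$. Robustness and (A.3) imply
$$\mathbb E\sum_\sigma\min\{1/S,\varphi(\sigma)\}=o(1).$$
Thus the set $\mathcal O(\mathcal T)=\{\sigma:\varphi(\sigma)>1/S\}$ satisfies
$$\mathbb E|\mathcal O|=o(S),\qquad\mathbb E\,\varphi(\Sigma\setminus\mathcal O)=o(1).\tag{A.11}$$
We will contradict the second estimate.

**Step 7: Comparison with the planted experiment.** For a Poisson process of intensity $\iota$ on a finite set, Mecke's formula states that
$$\mathbb E\sum_{t\in\mathcal T}\Phi(t,\mathcal T)=\sum_t\iota(t)\,\mathbb E\,\Phi(t,\mathcal T+t)$$
for every nonnegative $\Phi$ [6].

Consider the following experiment. Draw $t\sim\nu$, draw profiles $\xi^1,\xi^2$ independently given the sample $t$, and draw $\mathcal T$ independently of these. Perform both runs, inserting $t$ into each list before shuffling, and then draw the mark.

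Whenever $\alpha_\xi(t)>0$, we have $R\,\alpha_\xi(t)\Pr[\xi]=\Pr[\xi\mid t]$. By Mecke's formula, $\mathbb E\varphi(\Sigma\setminus\mathcal O)$ is therefore the probability that all three of the following hold:

1. Both $\alpha_{\xi^1}(t)$ and $\alpha_{\xi^2}(t)$ are positive.
2. No point of $\mathcal T$ is accepted by both runs.
3. The mark lies in $\Sigma\setminus\mathcal O(\mathcal T+t)$.

*Condition 1* fails with probability $o(1)$, by Step 2(a).

*Condition 2.* Let $\widetilde P^i_\sigma$ be $P_\sigma(\cdot\mid\xi^i)$ with all entries above $G^{-2}$ replaced by zero. Given the profiles, the expected number of doubly accepted points is at most
$$DG^2\,\mathbb E_\sigma\langle\widetilde P^1_\sigma,\widetilde P^2_\sigma\rangle.$$
Fix a common $t$. The distribution $\widehat\mu(x)=\sum_\xi\Pr[\xi\mid t]\Pr[x\mid\xi]$ has density at most $nV$. The vector $\mathbb E[\widetilde P^i_\sigma\mid t]$ is bounded entrywise by both $\widehat\mu_\sigma$ and $G^{-2}$. Since the profiles are independent given $t$, the displayed quantity has conditional mean at most
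$$D\,\mathbb E_\sigma\min\{1,G^2\|\widehat\mu_\sigma\|^2\}=O(DGn/N)=o(1),$$
by (A.4). Hence Condition 2 also fails with probability $o(1)$.

*Condition 3.* Given the profiles, the points accepted by both runs, by only the first, by only the second, and by neither form independent Poisson processes. In the second run's list, replace the doubly accepted process by an independent copy. This changes the experiment with probability $o(1)$, and makes the two profile–list pairs independent given $t$.

Condition on the list lengths and the positions of $t$. Both lengths are at most $2D$ with probability $1-o(1)$. Each list, including $t$, consists of independent draws from $P(\cdot\mid\xi^i)$ when conditioned only on its profile. By Step 2(b), steering changes its entry $t$ with probability at most $1/n$.

Let $L^1,L^2$ be the output lists. For each $i$, the triple $(t,\xi^i,L^i)$ is thus within total variation $1/n$ of its planted version, in which $L^i$ consists of $t$ and further samples of $y_i$. In both versions $t\sim\nu$, and the two sides are independent given $t$. The joint laws of $(t,\xi^1,\xi^2,L^1,L^2)$ are therefore within $2/n$.

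Steering draws the cells from their posteriors using fresh randomness. Hence, given these variables and $\mathcal T$, the mark's law depends only on $(\xi^1,\xi^2,L^1,L^2)$, by the same rule as in the planted experiment. By (A.10), Pinsker's inequality and the preceding comparison, this law is within expected total variation $o(1)$ of the planted mark law given $(t,\xi^1,\xi^2)$ alone.

Remove the conditioning on lengths and positions. The pool is independent of $(t,\xi^1,\xi^2)$, so averaging over the profiles gives
$$\mathbb E\varphi(\Sigma\setminus\mathcal O)\ge\mathbb E\kappa_t(\Sigma)-\mathbb E\kappa_t(\mathcal O(\mathcal T+t))-o(1).\tag{A.12}$$

**Step 8: The marks are spread out.** Define
$$\psi(\sigma)=\frac1{DR}\sum_{t\in\mathcal T}\kappa_t(\sigma).$$
By Mecke's formula, the subtracted expectation in (A.12) equals $\mathbb E\psi(\mathcal O(\mathcal T))$.

By (A.8), $\kappa_t(\sigma)\le1/(cF^2)$. The variance formula for Poisson sums, together with (A.7) and (A.9), yields
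$$\sum_\sigma\mathbb E\psi(\sigma)^2=\sum_\sigma\left[(\mathbb E\kappa_t(\sigma))^2+\frac{\mathbb E[\kappa_t(\sigma)^2]}{DR}\right]\le\frac1S+\frac1{DRcF^2}\le\frac2S.$$
By Cauchy–Schwarz and (A.11),
$$\mathbb E\psi(\mathcal O)\le\sqrt{2\,\mathbb E|\mathcal O|/S}=o(1).$$
Now (A.7) and (A.12) give $\mathbb E\varphi(\Sigma\setminus\mathcal O)\ge1/6-o(1)$, contradicting (A.11). □
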